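# COMPLETE CONVERGENCE OF RECURSIVE KERNEL DENSITY ESTIMATORS UNDER LOCALLY TRANSITIVE ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly stationary sequence in $R^d$ with marginal density $f$. Suppose that the absolute regularity coefficient between two blocks of lengths $k$ and $m$, separated by $l$ sites, is $O((k+m)^\theta l^{-\nu})$. We show that the critical value of $\nu$ for complete $L_1$ convergence of the recursive kernel estimator is the median of $1$, $\theta$ and $1+\theta/2$. Above this value, complete convergence holds for every $f$ and every integrable kernel, provided the bandwidths tend to zero no faster than a small negative power of $n$. Below it, every $f$ is the marginal density of a process for which no kernel and no bandwidth sequence gives complete convergence. The same threshold governs averages of bounded functions. For $\theta,\nu\ge2$ we also find the exact worst-case exponent of the probability that $f$ is underestimated at a continuity point. That result assumes a nonnegative bounded kernel with compact support, a bound on the pair densities, and bandwidths with $b_n^d\asymp n^{-\rho}$. If $\theta<2\nu-2$ and $\theta\ne\nu$, the exponent is a piecewise linear function of $\rho$ with infinitely many pieces.

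*Key words and phrases*: Complete convergence, large deviations, absolute regularity, recursive density estimation, bandwidth, pairwise independence.

## 1. Introduction

A recursive density estimator is revised after every observation, so it is natural to ask how many of its successive versions are badly wrong. Let $X_t$ be a strictly stationary sequence in $R^d$ with marginal density $f$. The estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{i=1}^nK_i(x-X_i),\qquad K_i(x)=b_i^{-d}K(x/b_i).\tag{1.1}$$

Throughout, $K\in L_1$, $\int K=1$ and $b_n\downarrow0$. Let $J_n=\int|\hat f_n-f|$. The expected number of indices with $J_n>\varepsilon$ is $\sum_nP[J_n>\varepsilon]$. If this sum is finite for all $\varepsilon>0$, then $J_n$ tends to zero *completely*, in the sense of Hsu and Robbins (1947).

For random elements $U$ and $V$, let $\beta(U,V)$ be the total variation distance between their joint law and the product of their laws. Put
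$$\hat\beta(k,l,m)=\beta\big((X_1,\dots,X_k),(X_{k+l+1},\dots,X_{k+l+m})\big).$$

DEFINITION 1.1. Let $\theta\ge0$ and $\nu>0$. The process belongs to $\mathcal C(\theta,\nu)$ if its finite-dimensional distributions have densities and, for some $C$,

$$\hat\beta(k,l,m)\le C(k+m)^\theta l^{-\nu}\qquad(k,l,m\ge1).\tag{1.2}$$

This is the condition of absolute regularity in the locally transitive sense (ARLT) of Tran (1990), with polynomial decay; see also Yoshihara (1984). Tran (1990) reports, from a separate manuscript that we have not seen, that $J_n$ converges completely for ARLT processes whose dependence decays fast enough. We ask how fast is enough.

The answer is given by

$$\nu^*(\theta)=\operatorname{median}\{1,\theta,1+\theta/2\}=\begin{cases}1,&0\le\theta\le1,\\ \theta,&1\le\theta\le2,\\ 1+\theta/2,&\theta\ge2.\end{cases}\tag{1.3}$$

If $\nu>\nu^*(\theta)$, there is $c=c(\theta,\nu)>0$ such that $P[J_n>\varepsilon]=O(n^{-1-c})$ whenever $b_n^d\ge n^{-c}$ for large $n$ (Theorem 3.1). No condition is placed on $f$. If $\nu<\nu^*(\theta)$, a single process in $\mathcal C(\theta,\nu)$, with any prescribed marginal density, defeats all kernels and all bandwidths (Theorem 4.1). Both statements have counterparts for averages of bounded functions.

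We also study the trade-off between bandwidth and dependence. For $\nu>1$ and $b_n^d\asymp n^{-\rho}$, Theorem 2.1 bounds $P[J_n>\varepsilon]$ by $n^{-\Gamma(\rho)+o(1)}$ with an explicit $\Gamma$. Under further conditions on the kernel and the pair densities, and for $\nu\geq 2$, it gives the same bound for $P[\hat f_n(x)<f(x)-\varepsilon]$. For $\theta\ge2$ the latter bound is attained for every $0<\rho<1$ (Theorem 4.2).

For independent data, Devroye (1983) proved exponential bounds for the $L_1$ error of the nonrecursive estimator. Dependent versions of the $L_1$ theory are due to Tran (1989), Györfi and Masry (1990) and Carbon *et al.* (1996). For bounded averages of absolutely regular sequences, which is the case $\theta=0$, the critical value 1 is known from Berbee (1987). Shao (1993) and Rio (2017) treat strong mixing.

These mixing results do not cover (1.2) when $\theta>0$. The usual way to apply (1.2) is to replace all blocks of the sample by independent copies. The resulting error bound is at least of order $n^{\theta-\nu}$, so it is summable only if $\nu>1+\theta$. This exceeds $\nu^*(\theta)$ for every $\theta>0$.

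The shape of (1.3) comes from the fact that (1.2) speaks only of two *intervals*. If $k$ and $m$ instead counted the variables in two arbitrary sets, the moment method of Doukhan and Louhichi (1999) would give the critical value 1 for bounded averages, whatever $\theta$. Under (1.2), an atypical run of length $n$ appears to two distant windows of length $\sqrt n$ as a pair of short runs. It can therefore be concealed by making other pairs of short runs less frequent. Section 4 does this on infinitely many scales, and Section 3 shows that the concealment cannot destroy complete convergence when $\nu>\max(1,\theta)$.

Two ingredients have precedents. The squaring recursion of Section 2 is a standard form of renormalization in dependent percolation; see, for example, Sznitman (2010). Our examples are in the tradition of the limited-independence constructions of Janson (1988) and Bradley and Pruss (2009). Szynal (1995) showed that pairwise independence does not imply complete convergence. The additional difficulty here is to make whole blocks nearly independent at a prescribed rate.

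We write $C$ for positive constants that do not depend on $n$ and can change from line to line. An *interval* $I$ is a finite set of consecutive integers, $|I|$ is its size, and $X_I=(X_i:i\in I)$. The integer part of $a$ is $[a]$.

## 2. Probabilities of large errors

In Sections 2 and 3 the process belongs to $\mathcal C(\theta,\nu)$ with $\nu>1$.

LEMMA 2.1. *Let $\beta=\beta(U,V)$, and let $U^*,V^*$ be independent with the laws of $U,V$.*

(i) $|E\phi(U,V)-E\phi(U^*,V^*)|\le2\beta\sup|\phi|$.

(ii) *For real $U$ and $V$, $|\operatorname{cov}(U,V)|\le C\beta^{1/2}\|U\|_\infty\|V-EV\|_2$.*

Part (i) follows from the definition, and part (ii) is an inequality of Davydov (1968).

DEFINITION 2.1. Let $0\le\rho<1$. An *error system of order $\rho$* is a family $Z_I=Z_{n,I}$, indexed by $n\geq1$ and by intervals $I$ of positive integers, with the following properties. Each $Z_I$ is a function of $X_I$, and $0\le Z_I\le|I|$. For adjacent intervals, $Z_{I\cup I'}\le Z_I+Z_{I'}$. For every $\varepsilon>0$,

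$$P[Z_I>\varepsilon|I|]\le C_\varepsilon n^\rho/|I|.\tag{2.1}$$

ASSUMPTION 1. For a given $0<\rho<1$, $\liminf n^\rho b_n^d>0$.

ASSUMPTION 2. The kernel is nonnegative, bounded and compactly supported, and $f$ is continuous at $x$. Moreover $\nu\ge2$, and the density $f_{1,k}$ of $(X_1,X_k)$ satisfies $|f_{1,k}(y,z)-f(y)f(z)|\le C$ for all $y,z$ and $k\ge2$.

The bound on $f_{1,k}$ is Assumption 3(i) of Tran (1990). Put
$$\Delta_i(y)=K_{\min(i,n)}(y-X_i)-EK_{\min(i,n)}(y-X_i).$$

LEMMA 2.2. *After multiplication by a positive constant, each of the following is an error system:*

(i) $|\sum_{i\in I}(g(X_i)-Eg(X_i))|$ *for bounded $g$, of order $0$;*

(ii) $\|\sum_{i\in I}\Delta_i\|_1$ *under Assumption 1, of order $\rho$;*

(iii) $(-\sum_{i\in I}\Delta_i(x))_+$ *under Assumptions 1 and 2, of order $\rho$.*

PROOF. Subadditivity is clear. So is the bound $C|I|$; in (iii) it holds because $K\ge0$ and $EK_i(x-X_i)\to f(x)$. It remains to check (2.1).

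In (i) the covariances are summable, so Chebyshev's inequality applies.

For (ii), fix $\delta>0$. Choose a bounded, compactly supported $K^0$ with $\|K-K^0\|_1\le\delta$. Then choose a ball $A$ with $\|K^0\|_1P[X_1\notin A]\le\delta$. Let $\xi_i=K^0_{\min(i,n)}(\cdot-X_i)1_A(X_i)$. All the $\xi_i$ vanish outside one bounded set. Hence

$$\Big\|\sum_{i\in I}\Delta_i\Big\|_1\le C\Big\|\sum_{i\in I}(\xi_i-E\xi_i)\Big\|_2+\|K^0\|_1\Big|\sum_{i\in I}(1_A(X_i)-P[X_i\in A])\Big|+4\delta|I|,$$

where the norms refer to Lebesgue measure. Since $\|\xi_i\|_2^2\le Cb_n^{-d}$, Lemma 2.1(i) gives
$$|E\langle\xi_i-E\xi_i,\xi_j-E\xi_j\rangle|\le Cb_n^{-d}(1+|i-j|)^{-\nu}.$$
The first two terms above therefore have second moments at most $Cb_n^{-d}|I|$. Taking $\delta$ small gives (2.1).

In (iii), $\operatorname{var}\Delta_i(x)\le Cb_n^{-d}$. For $i\ne j$, the bound on the pair densities and Lemma 2.1(i) give
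$$|\operatorname{cov}(\Delta_i(x),\Delta_j(x))|\le C\min(1,b_n^{-2d}|i-j|^{-2}).$$
The variance of the sum is again at most $Cb_n^{-d}|I|$. ∎

LEMMA 2.3. *Let $Z$ be an error system, $0<\varepsilon\le1$ and $k\le\varepsilon|I|/16$. Cut $I$, from the left, into blocks of length $k$ and a shorter remainder. Then*

$$P[Z_I>\varepsilon|I|]\le(16/\varepsilon)^2\max P[Z_B>\varepsilon k/2,\ Z_{B'}>\varepsilon k/2],\tag{2.2}$$

*where the maximum is over blocks $B,B'$ separated by at least $\varepsilon|I|/16$ sites.*

PROOF. Put $w=\varepsilon|I|/(16k)\ge1$. If $Z_I>\varepsilon|I|$, then by subadditivity more than $8w-1\ge3\lceil w\rceil$ blocks satisfy $Z_B>\varepsilon k/2$. The first $\lceil w\rceil$ and the last $\lceil w\rceil$ of them form at least $w^2$ pairs with the stated separation. There are at most $(|I|/k)^2$ pairs in all. Apply Markov's inequality to the number of such pairs. ∎

Let $\lambda=\theta/\nu$. Define $\sigma_0=0$, $\tau_0=1$ and

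$$\sigma_{i+1}=\frac1\nu+\frac\lambda2\sigma_i,\qquad\tau_{i+1}=\frac1\nu+\frac\lambda2\tau_i .$$

For $0\le\rho<1$, put

$$\Gamma(\rho)=\begin{cases}\inf_{i\ge1}\,(1-\rho\lambda^i)/\sigma_i,&\theta\le\nu,\\ \sup_{i\ge0}\,(1-\rho\lambda^i)/\tau_i,&\theta>\nu.\end{cases}\tag{2.3}$$

LEMMA 2.4. *For an error system of order $\rho$ and every $\varepsilon>0$,*
$$P[Z_{[1,n]}>\varepsilon n]\le n^{-\Gamma(\rho)+o(1)}.$$

PROOF. For $u>0$, let $L(u)$ be the infimum of those $z>0$ for which
$$\sup_{|I|\ge n^z}P[Z_I>\varepsilon|I|]=O(n^{-u})\quad\text{for every }\varepsilon>0.$$
We must show that $L(u)<1$ when $0<u<\Gamma(\rho)$.

By (2.1), $L(u)\le\rho+u$. Let $z>y>L(u/2)$, $|I|\ge n^z$ and $k=\lceil n^y\rceil$. By (1.2), the right side of (2.2) is $O(n^{-u}+n^{\theta y-\nu z})$. Thus

$$L(u)\le\max\{L(u/2),\ u/\nu+\lambda L(u/2)\}.\tag{2.4}$$

If $\lambda>1$, induction gives $L(u)\le\rho\lambda^i+\tau_iu$ for all $i$. One of these bounds is less than 1 when $u<\Gamma(\rho)$.

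If $\lambda\le1$, put $\Lambda(u)=\sup_{i\ge0}(\rho\lambda^i+\sigma_iu)$. This function is at least $\rho$ and satisfies (2.4) with the inequality reversed. Therefore
$$(L(u)-\Lambda(u))_+\le(L(2^{-r}u)-\Lambda(2^{-r}u))_+\le2^{-r}u$$
for all $r$, so $L\le\Lambda$. Since $\sigma_i\ge1/\nu$ for $i\ge1$, we have
$$\Lambda(u)\le\max\{\rho,\,1-(\Gamma(\rho)-u)/\nu\}<1.\qquad∎$$

THEOREM 2.1. *Let the process belong to $\mathcal C(\theta,\nu)$ with $\nu>1$, and let $\varepsilon>0$.*

(i) *For bounded $g$, $P[|n^{-1}\sum_{i\le n}g(X_i)-Eg(X_1)|>\varepsilon]\le n^{-\Gamma(0)+o(1)}$.*

(ii) *Under Assumption 1, $P[J_n>\varepsilon]\le n^{-\Gamma(\rho)+o(1)}$.*

(iii) *Under Assumptions 1 and 2, $P[\hat f_n(x)<f(x)-\varepsilon]\le n^{-\Gamma(\rho)+o(1)}$.*

PROOF. Combine Lemmas 2.2 and 2.4. In (ii) use $\|E\hat f_n-f\|_1\to0$, and in (iii) use $E\hat f_n(x)\to f(x)$. ∎

*Remark* 2.1. If $\theta<2\nu$, both $\sigma_i$ and $\tau_i$ converge monotonically to $1/(\nu-\theta/2)$. If $\theta\ge2\nu$, then $\tau_i$ increases. Hence $\Gamma(0)=\nu-\theta/2$ for $\theta\le\nu$, and $\Gamma(0)=\max(1,\nu-\theta/2)$ for $\theta>\nu$.

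The function $\Gamma$ is nonincreasing and continuous at 0. For $\theta\le\nu$ continuity follows from $\Gamma(\rho)\ge(1-\rho)\Gamma(0)$, and for $\theta>\nu$ it holds because $\Gamma$ is a supremum of continuous functions.

For $0<\theta<\nu$, $\Gamma$ is concave, and for $\nu<\theta<2\nu-2$ it is convex. In both cases only finitely many of the lines in (2.3) matter on any interval $[\rho_0,1)$ with $\rho_0>0$, and none of them passes through $(0,\Gamma(0))$. Thus $\Gamma$ has infinitely many linear pieces, which accumulate at 0. For $\theta=\nu$ we have $\Gamma(\rho)=(1-\rho)\nu/2$. For $\theta>\nu$ and $\theta\ge2\nu-2$ we have $\Gamma(\rho)=1-\rho$.

*Example* 2.1. Let $\theta=2$ and $\nu=4$. Then $\Gamma(\rho)=3\inf_{i\ge1}(1-\rho2^{-i})/(1-4^{-i})$. For $d=1$ and $b_n=n^{-1/3}$, the infimum is attained at $i=3$, and the exponent is $184/63$. Independent blocking gives at most $\nu-\theta=2$.

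## 3. Complete convergence of $\hat f_n$

Theorem 2.1 yields complete convergence when $\nu>1+\theta/2$ and $\rho$ is small. For $0<\theta<2$ this is not optimal, and a different argument is needed. In the next three lemmas, $\nu>\max(1,\theta)$ and $\kappa=\nu-\theta$.

LEMMA 3.1. *Partition the integers into blocks of length $k$. Let $F_1,\dots,F_N$ be functions of the observations in $N$ distinct blocks, with $|F_i|\le t$ and $EF_i^2\le v$. Then*
$$\operatorname{var}\sum F_i\le CN(v+t^2k^{-\kappa}).$$

PROOF. Equal or adjacent blocks contribute at most $3Nv$. Two blocks with $r\ge1$ blocks between them have covariance at most $Ct^2k^{-\kappa}r^{-\nu}$, and this is summable in $r$. ∎

LEMMA 3.2. *Fix an integer $s\ge0$, and let $R\ge3$. Let $F_1,\dots,F_{R^s}$ be functions of consecutive blocks of length $k$, with $|F_i|\le t$. Then $\sum(F_i-EF_i)=U'+U''$, where $U'$ and $U''$ are functions of the observations in these blocks and*

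$$|U'|\le CtR^{s/2}(\log R)^s,$$
$$\|U''\|_2\le CtR^{s/2}(\log R)^s\big(R^{2+\theta}k^{-\kappa}+Re^{-(\log R)^2/8}\big)^{1/2}.$$

PROOF. We merge blocks $R$ at a time. At stage $i$ there are $R^{s-i}$ blocks of length $kR^i$. Each carries a centered variable bounded by $t_i=2t(2\sqrt R\log R)^i$. At stage 0 these are the centered $F$'s.

Let $G$ be the sum of the variables carried by $R$ consecutive blocks. Put $e=G\,1\{|G|>t_i\sqrt R\log R\}$. The merged block carries $G-(e-Ee)$, which is centered and bounded by $t_{i+1}$.

Consider separately the odd and the even summands of $G$. By repeated use of (1.2), either family is within total variation distance $CR^{1+\theta}k^{-\kappa}$ of an independent family with the same marginals. Hoeffding's inequality gives
$$P[e\ne0]\le\omega=C\big(R^{1+\theta}k^{-\kappa}+e^{-(\log R)^2/8}\big).$$

Also $|e|\le Rt_i$. By Lemma 3.1, the sum of the $R^{s-i-1}$ variables $e-Ee$ removed at this stage has variance at most
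$$CR^{s-i+1}t_i^2\omega\le Ct^2R^{s+1}(\log R)^{2s}\omega.$$
Let $U'$ be the variable carried at stage $s$, and let $U''$ be the sum of everything removed. ∎

In the next proof we count the atypical short blocks and allow each longer block to absorb a limited part of that count. The remainder is nonnegative, has a small mean, and is nearly uncorrelated between distant blocks. A large error forces it to be large in two distant places.

LEMMA 3.3. *There is $c=c(\theta,\nu)>0$ such that, for every error system of order $c$ and every $\varepsilon>0$,*
$$P[Z_{[1,n]}>\varepsilon n]=O(n^{-1-c}).$$

PROOF. We may assume $\varepsilon\le1$. Choose integers $a\ge3$, $m\ge3a$ and $H>m$, in this order, so that

$$a\kappa\ge2,\qquad m\kappa\ge4a+\theta+4,\qquad(H+1)(\nu-1)\ge m\theta+1.\tag{3.1}$$

Put $c=1/(H+1)$ and $R=[n^c]$. For $a\le j\le H$, the blocks of *level* $j$ are the intervals $((i-1)R^j,iR^j]$. Each contains $N_j=R^{j-a}$ blocks of level $a$. Write $N=N_H$.

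*Step 1: the remainder.* For $B$ of level $a$, let $\zeta_B=R\,1\{Z_B>\varepsilon|B|/4\}$. For $B$ of level $j>a$, let $V_B$ be the sum of $\zeta$ over its $R$ sub-blocks of level $j-1$, and put

$$r_B=\min(V_B,T_j),\qquad\zeta_B=V_B-r_B\ge0.$$

Here $T_j=RN_j^{1/2}$ for $j<H$, and $T_H=R^aN^{1/2}$.

We claim that, for every block $B$ of level $j$ and every finite collection $\mathcal B$ of such blocks,

$$E\zeta_B\le CN_j^{1/2}/R,\qquad\operatorname{var}\sum_{D\in\mathcal B}\zeta_D\le C|\mathcal B|N_j.\tag{3.2}$$

At level $a$, (2.1) gives $P[\zeta_B\ne0]\le CR^{1-a}\le CR^{-2}$. Since $R^{2-a\kappa}\le1$, Lemma 3.1 gives (3.2).

Suppose that (3.2) holds at level $j-1$. Then $EV_B^2\le CN_j$. As $\zeta_B\le V_B^2/T_j$,

$$E\zeta_B\le CN_j/T_j.\tag{3.3}$$

By (3.1), $T_j^2R^{-j\kappa}\le N_j$. Lemma 3.1 therefore gives $\operatorname{var}\sum_{\mathcal B}r_D\le C|\mathcal B|N_j$. The same bound holds for $\sum_{\mathcal B}V_D$ by the induction hypothesis, and hence for the difference. This proves (3.2), since the number of levels is fixed.

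*Step 2: reduction to two blocks.* Let $B$ have level $H$, and suppose that $Z_B>\varepsilon|B|/2$. At least $\varepsilon N/4$ of its sub-blocks of level $a$ then have $\zeta=R$. The total amount absorbed within $B$ is at most
$$\sum_{j>a}(N/N_j)T_j\le CNR^{1/2},$$
where we have used $H\ge3a$. Hence $\zeta_B\ge\varepsilon RN/8$ for large $n$. Lemma 2.3 with $k=R^H$ gives

$$P[Z_{[1,n]}>\varepsilon n]\le C(RN)^{-2}\max E\zeta_B\zeta_{B'},\tag{3.4}$$

where $B$ and $B'$ have level $H$ and are separated by at least $\varepsilon n/16$ sites. By (3.3), $E\zeta_BE\zeta_{B'}\le CNR^{-2a}$.

*Step 3: the covariance.* Let $W_B$ be the sum of $\zeta_D$ over the blocks $D\subset B$ of level $m$, and let $U_B=W_B-\zeta_B$. Then

$$\operatorname{cov}(\zeta_B,\zeta_{B'})=\operatorname{cov}(W_B,W_{B'})-\operatorname{cov}(U_B,W_{B'})-\operatorname{cov}(\zeta_B,U_{B'}).\tag{3.5}$$

The variable $W_B$ is a sum of $N/N_m$ terms. Each is bounded by $RN_m$ and depends on $R^m$ consecutive observations. Applying (1.2) term by term,
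$$|\operatorname{cov}(W_B,W_{B'})|\le C(RN)^2R^{m\theta}n^{-\nu}.$$

Next, $U_B$ is the sum of $r_D$ over the blocks $D\subset B$ of levels $m<j\le H$. For each such level, apply Lemma 3.2 with $k=R^j$, $s=H-j$ and $t=T_j$. We have $tR^{s/2}\le R^aN^{1/2}$. Using (3.1), we obtain $U_B-EU_B=U'+U''$, where $U'$ and $U''$ are functions of $X_B$ and

$$|U'|\le CR^{a+1}N^{1/2},\qquad\|U''\|_2\le CR^{-a}N^{1/2}.$$

Also $\beta(X_B,X_{B'})\le Cn^{-\kappa}\le CR^{-4a-2}$. By Lemma 2.1(ii) and the Cauchy–Schwarz inequality, every square integrable function $F$ of $X_{B'}$ satisfies
$$|\operatorname{cov}(U_B,F)|\le CR^{-a}N^{1/2}(\operatorname{var}F)^{1/2}.$$
The same holds with $B$ and $B'$ interchanged. By (3.2), $W_{B'}$ and $\zeta_B$ have variances at most $CN$. The last two terms in (3.5) are therefore $O(NR^{-a})$.

Substituting in (3.4) and using (3.1) once more,

$$P[Z_{[1,n]}>\varepsilon n]\le CR^{-a-2}N^{-1}+CR^{m\theta}n^{-\nu}\le CR^{-H-2}\le Cn^{-1-c}.\qquad∎$$

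THEOREM 3.1. *Let $\nu>\nu^*(\theta)$. There is $c=c(\theta,\nu)>0$ such that the following hold for every process in $\mathcal C(\theta,\nu)$ and every $\varepsilon>0$.*

(i) *If $\liminf n^cb_n^d>0$, then $P[J_n>\varepsilon]=O(n^{-1-c})$. In particular, $J_n\to0$ completely.*

(ii) *For bounded $g$, $P[|n^{-1}\sum_{i\le n}g(X_i)-Eg(X_1)|>\varepsilon]=O(n^{-1-c})$.*

PROOF. The hypothesis means that $\nu>\max(1,\theta)$ or $\nu>1+\theta/2$. In the first case use Lemmas 2.2 and 3.3, together with $\|E\hat f_n-f\|_1\to0$. In the second case, Remark 2.1 gives $\Gamma(c)>1+c$ for small $c$, and Theorem 2.1 applies. ∎

## 4. Sharpness of the conditions

We first construct binary processes with long stretches that consist mostly of zeros.

Let $0<p<1$ and $1\le H\le\infty$. For each integer $j$ with $0\le j\le H$, take a positive integer $n_j$ and a number $\eta_j>0$. Put

$$q_0=(1-p)^{n_0},\qquad q_{j+1}=q_j^2,\qquad g_j=\lceil\eta_jn_j\rceil,\qquad D_j=4n_j\eta_j^{-2}.$$

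Assume that $\eta_j$ is nonincreasing and that

$$\sum_j\eta_j\le c_0,\qquad\eta_0n_0\ge1,\qquad n_j\le\eta_{j+1}n_{j+1},\qquad n_{j+1}q_j\le n_j,\tag{4.1}$$

where $c_0\le1/10$ is a sufficiently small absolute constant.

*Packings.* Independently for each level $j$, mark each integer independently with probability $\eta_j/n_j$. To the right of each mark, lay out alternately $g_j$ empty sites and an interval of $n_j$ sites. Do this at most $\lceil\eta_j^{-2}\rceil$ times, and stop before an interval would reach the next mark. The resulting intervals are the *cells* of level $j$.

Distinct cells of level $j$ are separated by at least $g_j$ sites. The cell covering $t$, if there is one, is determined by the marks within distance $D_j/2$ of $t$. Moreover,

$$P[t\text{ is in no cell of level }j]\le C\eta_j.\tag{4.2}$$

Indeed, the distance from $t$ to the preceding mark is geometric. The site can be uncovered only if a mark lies in $[t,t+n_j)$, or that distance exceeds $n_j\eta_j^{-2}$, or $t$ occupies one of the first $g_j$ places of a period of length $n_j+g_j$. Each of these events has probability $O(\eta_j)$.

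*Switches.* Fix a finite $h\le H$, and use the cells of levels at most $h$. A cell of level $j$ contained in a cell of level $j+1$ is a *child* of that cell. Cells without a parent are *roots*. Given the packings, switch each root of level $j$ on independently with probability $q_j$. Then proceed downwards, independently for different parents, by the following rule for children of level $j$.

- If the parent is on, all its children are on.
- If the parent is off, at most one child is on, and each child is on with probability $q_j/(1+q_j)$.

The rule is admissible because a parent has at most $n_{j+1}/n_j\le1/q_j$ children. A given child is on with probability $q_j^2+(1-q_j^2)q_j/(1+q_j)=q_j$. Two given siblings are both on with probability $q_j^2$. Downward induction now shows that, given the packings, *the switches of each level $j$ are pairwise independent, and each is on with probability $q_j$.*

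*The process.* On a cell of level 0 that is on, put $Y_t=0$. On a cell of level 0 that is off, use independent Bernoulli($p$) variables conditioned not to be all zero. Elsewhere use independent Bernoulli($p$) variables. These choices are made independently. Let $P_h$ denote the resulting law, which is stationary. Under $P_0$ the $Y_t$ are i.i.d.

LEMMA 4.1. *Under* (4.1) *there is a strictly stationary, pairwise independent binary process $Y$ with $P[Y_t=1]=p$ and the following properties.*

(i) *For an absolute constant $C$,*
$$\hat\beta(k,l,k)\le CMk^\theta l^{-\nu},\qquad M=\sup_{j<H}q_j^{\min(\theta,2)}g_j^{-\theta}D_{j+1}^\nu.$$

(ii) *For each finite $j$ with $1\le j\le H$, the vector $(Y_t:1\le t\le n_j/2)$ can be realized together with an event $E_j$ such that $P(E_j)\ge q_j/10$ and $P[Y_t=1\mid E_j]\le p/8$ for all these $t$.*

PROOF. Let $I$ and $I'$ be any intervals of length $k$, and let $j\le h$. We first show that the total variation distance between the laws of $(Y_I,Y_{I'})$ under $P_h$ and $P_j$ is at most

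$$C(kq_j/g_j)^2\,1\{k>g_j\}.\tag{4.3}$$

Condition on the packings, and let $r$ be the number of cells of level $j$ that meet $I\cup I'$. Given the switches of these cells, $(Y_I,Y_{I'})$ has the same law under $P_h$ and $P_j$. These switches are pairwise independent under both laws.

If $k\le g_j$, then $r\le2$, so the two laws agree. Otherwise $r\le6k/g_j$. Under either law, two or more of the switches are on with probability at most $r^2q_j^2$. Also, a specified switch is the only one on with probability between $q_j-rq_j^2$ and $q_j$. This proves (4.3).

If $H$ is finite, let $Y$ have law $P_H$. If $H=\infty$, then $g_j\to\infty$, and (4.3) shows that each finite-dimensional law under $P_h$ is eventually constant in $h$. Let $Y$ have the limiting law. Taking $j=0$ and $k=1$ in (4.3) shows that $Y$ is pairwise independent and has the stated marginal law.

(i) Let $I$ and $I'$ be separated by $l$ sites. Let $j$ be the least index with $l\le D_{j+1}$, and put $j=H$ if there is none. We claim that $Y_I$ and $Y_{I'}$ are independent under $P_j$.

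This is clear for $j=0$. Otherwise $l>D_j$, so no cell of level at most $j$ meets both intervals. Hence $Y_I$ and $Y_{I'}$ are conditionally independent given the packings. The conditional law of $Y_I$ depends only on the cells that meet $I$, and hence only on the marks within distance $D_j/2$ of $I$. The same holds for $I'$. These two sets of marks are independent, which proves the claim.

If $j=H$, it follows that $\hat\beta(k,l,k)=0$. Otherwise $\hat\beta(k,l,k)$ is at most three times (4.3). It is also at most 1. Considering $\theta\ge2$ and $\theta\le2$ separately, we obtain
$$\hat\beta(k,l,k)\le C(k/g_j)^\theta q_j^{\min(\theta,2)}.$$
Since $l\le D_{j+1}$, (i) follows.

(ii) Work under $P_H$ if $H$ is finite. Otherwise work under $P_{j+1}$, which gives the correct law because $n_j\le g_{j+1}$. Let $E_j$ be the event that some cell of level $j$ is on and contains all integers in $[-n_j/10,6n_j/10]$.

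By (4.2), a cell of level $j$ starts at a given site with probability at least $1/(2n_j)$. There are at least $n_j/5$ suitable starting sites, and they exclude each other. Hence $P(E_j)\ge q_j/10$.

The packings of levels below $j$ are independent of $E_j$. Let $1\le t\le n_j/2$. On $E_j$, the site $t$ lies in a level 0 descendant of the distinguished cell, unless one of two things happens:

- $t$ is uncovered at some level $i<j$;
- for some $1\le i<j$, it is within distance $n_{i-1}$ of an end of its cell of level $i$.

By (4.1) and (4.2), these exceptions have total probability at most $Cc_0\le1/8$. If $t$ lies in such a descendant, then $Y_t=0$. If it does not, then, given the packings, $Y_t$ is Bernoulli($p$) and independent of the switch of the distinguished cell. This proves (ii). ∎

The coefficient $\hat\beta(k,l,m)$ is nondecreasing in $k$ and $m$, so it suffices to verify (1.2) for $k=m$. Below, the $X_t$ are drawn independently given a discrete process, from densities determined by its value at time $t$. Then all joint densities exist, and $\hat\beta$ for $X$ is at most $\hat\beta$ for the discrete process.

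THEOREM 4.1. *Let $f$ be any density, and let $A$ be an open half-space with $\int_Af=1/2$.*

(i) *If $\nu<\nu^*(\theta)$ or $\nu\le1$, there is a process in $\mathcal C(\theta,\nu)$ with marginal density $f$ such that, for every kernel and every bandwidth sequence,*
$$\sum_nP[J_n\ge1/4]=\infty.$$

(ii) *If $\theta\ge2$ and $\gamma>\max(1,\nu-\theta/2)$, there is a process in $\mathcal C(\theta,\nu)$ with marginal density $f$ such that, for every kernel and every bandwidth sequence,*
$$\limsup n^\gamma P[J_n\ge1/4]>0.$$

*Both statements also hold with $J_n$ replaced by $|n^{-1}\sum_{i\le n}1_A(X_i)-1/2|$.*

PROOF. Let $Y$ be a stationary binary process with $P[Y_t=1]=1/2$. Draw $X_t$ from $2f1_A$ if $Y_t=1$, and from $2f1_{A^c}$ otherwise.

Suppose that $E$ is an event, independent of $X$ given $Y$, with $P[Y_i=1\mid E]\le1/16$ for all $i\le n$. The functions $\phi_i(y)=\int_AK_i(z-y)\,dz$ converge boundedly to $1_A(y)$ off the boundary of $A$. Given $E$, each $X_i$ has density at most $2f$. Hence the conditional expectation of $|\int_A\hat f_n|$ given $E$ is at most
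$$\frac1{16}+\frac2n\sum_{i\le n}\int|\phi_i-1_A|f.$$
This is at most $1/8$ for large $n$. Since $J_n\ge|\int_A\hat f_n-1/2|$, Markov's inequality gives

$$P[J_n\ge1/4]\ge P(E)/2.\tag{4.4}$$

The same argument applies to the average of $1_A(X_i)$.

For $\nu\le1$ we use a standard type of example. Let $T_s$ be i.i.d. nonnegative integers with $P[T_s\ge m]=cm^{-2}$ for $m\ge1$, where $c\in(0,1)$ solves $\prod_m(1-cm^{-2})=1/2$. Put $Y_t=0$ if $s\le t<s+T_s$ for some $s$, and $Y_t=1$ otherwise. Then
$$\hat\beta(k,l,m)\le2P[s+T_s>l\text{ for some }s\le0]\le C/l.$$
The event $E=\{Y_1=\dots=Y_n=0\}$ has probability at least $1-\prod_{m\ge n}(1-cm^{-2})$, which is of order $1/n$. Now (4.4) proves (i) in this case.

For the other cases, let $\gamma\ge1$ satisfy

$$2\nu<\theta+\gamma\min(\theta,2).\tag{4.5}$$

Apply Lemma 4.1 with $p=1/2$, $H=\infty$, and
$$n_{j+1}=n_j[q_j^{-1/\gamma}],\qquad\eta_j=n_j^{-\delta}.$$
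Here $\delta>0$ is small, and $n_0$ is then chosen large.

We have $n_j\le n_0(q_0/q_j)^{1/\gamma}\le q_j^{-1/\gamma}$, so $n_{j+1}\ge n_j^2$, and (4.1) holds. Since $\prod_j(1-q_j^{1/\gamma})>0$, we also have $q_j\asymp n_j^{-\gamma}$ and $n_{j+1}\asymp n_j^2$. Therefore
$$M\le C\sup_jn_j^{-\gamma\min(\theta,2)-\theta(1-\delta)+\nu(2+4\delta)},$$
which is finite by (4.5) when $\delta$ is small. Thus the process belongs to $\mathcal C(\theta,\nu)$.

By Lemma 4.1(ii) and (4.4),
$$P[J_n\ge1/4]\ge q_j/20\qquad(n_j/4\le n\le n_j/2)$$
for all large $j$. This proves (ii). If $\nu<\min(\theta,1+\theta/2)$, then (4.5) holds with $\gamma=1$. Each of these ranges of $n$ then contributes at least a fixed positive amount to the series. This completes (i). ∎

We turn to the sharpness of the whole function $\Gamma$.

LEMMA 4.2. *Let $\theta,\nu\ge2$, $0<\rho<1$ and $u>\Gamma(\rho)$. There are a finite $H\ge1$ and numbers $\rho=z_0<z_1<\dots<z_H$ with $z_H>1$ such that, with $u_j=2^{j-H}u$,*

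$$z_{j+1}-z_j<u_j,\qquad\nu z_{j+1}<2u_j+\theta z_j\qquad(0\le j<H).\tag{4.6}$$

PROOF. It suffices to obtain weak inequalities in (4.6), since we can apply that result to a slightly smaller $u$.

Suppose first that $\lambda\le1$. Let $H$ be the least integer with $\rho\lambda^H+\sigma_Hu>1$, and put $z_{j+1}=2u_j/\nu+\lambda z_j$. Then
$$z_H=\rho\lambda^H+\sigma_Hu=z_1\lambda^{H-1}+\sigma_{H-1}u>1.$$
Minimality of $H$ gives $z_1>\rho$. The recursion then shows that all increments are positive. They are at most $2u_j/\nu\le u_j$.

Now let $\lambda>1$. We may assume $\lambda<2$. Indeed, lowering $\theta$ from a value at least $2\nu$ to $2\nu-1$ leaves $\Gamma$ unchanged and makes (4.6) harder to satisfy. Define the increasing sequence
$$z_{j+1}=\min\{z_j+u_j,\ 2u_j/\nu+\lambda z_j\}.$$

Put $\Lambda(v)=\inf_{i\ge0}(\rho\lambda^i+\tau_iv)$. Since $u>\Gamma(\rho)$ and $\tau_i\ge1/\nu$, we have $\Lambda(u)>1$. Indices with $\tau_i>1$ can be omitted from the infimum, because $i=0$ gives a smaller value. Together with the recursion for $\tau_i$, this yields
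$$\Lambda(2v)\le\min\{\Lambda(v)+v,\ 2v/\nu+\lambda\Lambda(v)\}.$$
Thus $(\Lambda(u_j)-z_j)_+$ grows by a factor of at most $\lambda$ at each step, and its initial value is at most $u_0$. Hence $z_H\ge\Lambda(u)-(\lambda/2)^Hu$, which exceeds 1 for large $H$. ∎

THEOREM 4.2. *Let $\theta,\nu\ge2$, $0<\rho<1$ and $b_n^d\asymp n^{-\rho}$. Let $K$ be nonnegative, bounded and compactly supported. Let $f$ be any density that is continuous and positive at $x$. There is a pairwise independent process in $\mathcal C(\theta,\nu)$ with marginal density $f$ such that*

$$\limsup_{n\to\infty}\frac{\log P[\hat f_n(x)<\tfrac{63}{64}f(x)]}{\log n}=-\Gamma(\rho).$$

PROOF. A pairwise independent process satisfies the bound on pair densities in Assumption 2. The inequality "$\le$" therefore follows from Theorem 2.1(iii). It remains to construct the process.

For an integer $N$ and a small fixed $a>0$, consider the shell
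$$A(N)=\{y:ab_N<\|y-x\|\le b_N/a\}.$$
We choose $a$ so that $\int_{A(N)}K_i(x-y)\,dy\ge1/2$ whenever $N/2<i\le N$. Put $p(N)=\frac12\int_{A(N)}f$. Then $p(N)\asymp N^{-\rho}$.

Given $u>\Gamma(\rho)$, take $H$ and $z_j$ from Lemma 4.2. Apply Lemma 4.1 with $p=p(N)$ and
$$n_0=\lceil u_0\log N/|\log(1-p)|\rceil,\qquad n_j=[N^{z_j}]\ \ (j\ge1),\qquad\eta_j=N^{-\delta}.$$
Then $n_0=N^{\rho+o(1)}$ and $q_j\sim N^{-u_j}$. For small $\delta$, (4.6) shows that (4.1) holds for large $N$ and that $M\to0$ as $N\to\infty$. Also $n_H\ge2N$ for large $N$.

Do this independently for a sequence $u^{(s)}\downarrow\Gamma(\rho)$, $s\geq1$, obtaining processes $Y^{(s)}$. Choose the corresponding $N_s$ so large that:

- the shells $A_s=A(N_s)$ are disjoint;
- the constants $M$ satisfy $M_s\le2^{-s}$;
- the event $E^{(s)}=E_H$ of Lemma 4.1(ii) has probability at least $N_s^{-u^{(s)}}/20$.

Put $p_s=p(N_s)$, so that $\sum p_s\le1/2$. Let $S_t$ be the largest $s$ with $Y_t^{(s)}=1$, and let $S_t=0$ if there is none. For $s\ge1$, the probability $\pi_s=P[S_t=s]$ lies in $[p_s/2,p_s]$. Also $\pi_0\ge1/2$. Define the densities

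$$f_s=f1_{A_s}/(2p_s)\quad(s\ge1),\qquad f_0=\Big(f-\sum_{s\ge1}\pi_sf_s\Big)\Big/\pi_0,$$

and draw $X_t$ from $f_{S_t}$. The process is pairwise independent and has marginal density $f$. The coefficient $\beta$ is subadditive over independent pairs, and $\sum M_s\le1$. Hence the process belongs to $\mathcal C(\theta,\nu)$.

Let $t\le N_s$, and condition on $E^{(s)}$. This reduces $P[S_t=s]$ to at most $\pi_s/2$. It multiplies the probability of any other value of $S_t$ by at most $1/(1-p_s)$. Since $\pi_sf_s\ge f1_{A_s}/4$, the conditional density of $X_t$ is at most
$$f\,(1-1_{A_s}/8)/(1-p_s).$$
By the choice of the shells,
$$E[\hat f_{N_s}(x)\mid E^{(s)}]\le(31/32+o(1))f(x).$$
As $\hat f_{N_s}\ge0$, Markov's inequality shows that $\hat f_{N_s}(x)<\frac{63}{64}f(x)$ has conditional probability at least $1/63-o(1)$. Its unconditional probability is therefore at least a constant times $N_s^{-u^{(s)}}$. Letting $s\to\infty$ completes the proof. ∎

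*Remark* 4.1. Let $\theta\ge2$ and $\nu>1$. Theorems 2.1 and 4.1(ii) show that $\max(1,\nu-\theta/2)$ is the best exponent valid throughout $\mathcal C(\theta,\nu)$ for averages of bounded functions. The same is true for $J_n$ when $\log b_n/\log n\to0$.

Three cases are not settled here. The first is the boundary $\nu=\nu^*(\theta)$ for $\theta>1$. The second is the exact exponent for general $\theta<2$. The third is whether $\Gamma(\rho)$, which is exact for pointwise underestimation when $\theta,\nu\ge2$, is also exact for $J_n$ when $\rho>0$.
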